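# Generic periodicity and exact solvability of sign-regular matrix multiplication games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a matrix multiplication game, two players take turns choosing matrices from two finite sets, one to minimize and the other to maximize the growth rate of the product. The value is the competitive spectral radius. Akian, Gaubert, Marchesini and Morris showed how to approximate it for positive matrices, and observed in an example that optimal plays become periodic. We prove that this behavior is typical for *sign-regular* games, in which each matrix is positive and has all its $2\times2$ minors of one strict sign. This class includes all invertible positive $2\times 2$ matrices and all strictly totally positive matrices. Outside a closed set of sign-regular games of Hausdorff codimension at least one, every play that is greedy for an eigenvector of the Shapley operator is eventually periodic. Moreover, the value is locally given by the spectral radius of one finite product, both players have optimal strategies with bounded recall, and the value can be computed exactly from rational data. The proof combines a transversality argument with a rigidity theorem derived from the spectral theory of Schrödinger operators.

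## I. Introduction

### A. Motivation

In the matrix multiplication games of Asarin et al. [1], players Min and Max alternately choose matrices $A_k$ and $B_k$, and Min pays
$$\limsup_{k\to\infty}\frac1k\log\|A_1B_1\cdots A_kB_k\| .$$
The value $\rho$ is the *competitive spectral radius* [2]. For positive $d\times d$ matrices, Akian, Gaubert, Marchesini and Morris [3] approximate it to precision $h$ in $O(h^{-2d})$ operations. In a population model, they observed a turnpike property: after a transient, the optimal moves repeat a finite word.

This suggests that such games may usually have an exact finite solution. They do not always have one. Even with one player, the finiteness conjecture of Lagarias and Wang [4] is false [5], including for positive $2\times2$ matrices [6]. The question is whether the exceptions are rare when only the entries of the matrices may be varied.

### B. Contributions

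We answer this question for sign-regular games, in any dimension and with any finite numbers of actions. We introduce an open condition, *regularity*, and show that it fails only on a set of Hausdorff codimension at least one (Theorem II.2). In a regular game:

- all greedy plays are eventually periodic, and $e^\rho$ is a root of the spectral radius of a finite product;
- both players have exactly optimal strategies that remember boundedly many moves;
- for rational data, an algorithm finds such a product in finite time (Theorem II.3).

The proof has three steps. We first show that the greedy plays of a typical game have zero entropy. We then show that they branch only near finitely many histories, so that their word complexity is at most linear. Finally, an irregular game of this kind has many periodic products with exponentially close growth rates. We prove that such coincidences cannot hold throughout an open set of parameters. To do so, we continue them analytically to transfer matrices of Schrödinger operators, where they contradict Kotani's theorem or an elementary trace identity.

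For $d\ge3$, the genericity theorem does not cover positive matrices that are not sign-regular. It also does not cover the Leslie matrices of [3], which have zero entries.

Section II gives the definitions and main statements. Section III contains analytic estimates. Section IV describes the greedy plays, and Section V proves the rigidity and genericity theorems. Section VI solves regular games.

### C. Related works

When one player has a single action, $e^\rho$ is a joint or lower spectral radius. Maesumi [7] conjectured that the joint spectral radius is almost always attained by a finite product. Bochi and Morris [8, §1.5] suggested a generic analogue for the lower spectral radius in the presence of a strictly invariant cone, and disproved it without a domination assumption. Laskawiec [9] classified the maximizing products for large regions of pairs of $2\times2$ matrices. Bochi and Rams [10] used cross-ratios to prove zero entropy for certain dominated $2\times2$ families. With two players, constant optimal strategies exist for nonnegative matrices whose rows can be chosen independently [1].

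In ergodic optimization, Contreras [11] proved that periodicity is generic among Lipschitz functions. Gao, Shen and Zhang [12] proved that it is prevalent over analytic expanding circle maps. Their passage from zero entropy to finitely many branching points, by transversality, is the closest precedent for Section IV. Both works concern one player and perturb within an infinite dimensional space. With two players, the exchange inequalities satisfied by extremal orbits are unavailable, and we use ties and directional derivatives instead. With finitely many parameters, one must also prove that some available perturbation has an effect. This is the purpose of Section V.

Typical periodicity is known for piecewise contractions of an interval with freely chosen discontinuities [13]. Here the game determines the discontinuities. We also use the complex cone of Rugh [14]. Lemma V.1 is related to the absence of rational eigenvalues for dendric subshifts [15]. The use of Kotani's theorem [16] to produce spectral gaps follows the tradition of [17].

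## II. The competitive spectral radius and greedy plays

### A. The game

Fix $d\ge2$ and disjoint nonempty finite action sets $\mathcal A$ for Min and $\mathcal B$ for Max. Put $I=\mathcal A\cup\mathcal B$ and $N=|I|d^2$. A *game* is a tuple $\theta=(M_i)_{i\in I}$ of $d\times d$ matrices, acting on row vectors. Let $\mathcal P\subset\mathbb R^N$ be the set of games with positive entries. The value $\rho(\theta)$ exists [2] and is continuous on $\mathcal P$ [3, Cor. III.2]. We write $\lambda=\rho/2$ for the value per move.

Let $\Omega\subset\mathcal P$ be the open set of *sign-regular* games: for each $i$, the $2\times2$ minors of $M_i$ are nonzero and have a common sign $s_i$. For fixed $s=(s_i)$, the corresponding set $\Omega_s$ is convex in the logarithms of the entries, hence connected.

Let $\mathbf 1$ be the row or column of ones, and let $r(\cdot)$ be the spectral radius. For a word $w=w_1\cdots w_n$, put
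$$M_w=M_{w_1}\cdots M_{w_n},\qquad \lambda_w=\frac{\log r(M_w)}{n},\qquad x_w=\frac{\mathbf 1M_w}{\mathbf 1M_w\mathbf 1},\qquad \xi_w=\frac{M_w\mathbf 1}{\mathbf 1M_w\mathbf 1}.$$
We normalize states to have sum one. After the first move they lie in the convex hull $X$ of the normalized rows of the $M_i$.

By Birkhoff's theorem, the $M_i$ and their transposes contract Hilbert's projective metric by a factor $\tau<1$. A *past* $\alpha$ is a left-infinite word and a *future* $\omega$ is a right-infinite word. The vectors $x_w$, for suffixes $w$ of $\alpha$, converge to a vector $x(\alpha)$. The vectors $\xi_w$, for prefixes $w$ of $\omega$, converge to $\xi(\omega)$. The errors are $O(\tau^{|w|})$, locally uniformly in $\theta$. Positive constants $C,c$ may change from line to line.

### B. Eigenvectors and greedy plays

An *eigenvector* is an order preserving function $v:\mathbb R_{>0}^d\to\mathbb R$, with $v(tx)=\log t+v(x)$ and $v(\mathbf 1)=0$, such that
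$$\rho+v(x)=Sv(x):=\min_{a\in\mathcal A}\max_{b\in\mathcal B}v(xM_aM_b).$$
One exists: a solution on the cone over $X$ is given by [3, Cor. IV.4], and the equation extends it to the orthant. We do not assume uniqueness.

Set $v_{\mathcal A}=v$ and $v_{\mathcal B}(x)=\max_bv(xM_b)-\lambda$. Then
$$\lambda+v_{\mathcal A}(x)=\min_av_{\mathcal B}(xM_a),\qquad \lambda+v_{\mathcal B}(x)=\max_bv_{\mathcal A}(xM_b).\tag{1}$$
We omit the subscript, which always designates the player about to move. The *defect* of move $i$ at $x$ is
$$\delta(x,i)=v(xM_i)-v(x)-\lambda .$$
It is nonnegative for Min, nonpositive for Max, and $1$-Lipschitz in Hilbert's metric. An alternating word is *greedy from $x$* if all its moves, played from $x$, have zero defect. The defects along $w$ sum to $v(xM_w)-v(x)-\lambda|w|$, so playing greedily is optimal for either player.

Let $L=L(\theta,v)$ be the set of words that are greedy from some point of $X$, and let $L_n$ consist of those of length $n$. Factors of words of $L$ belong to $L$, and each word of $L$ extends to the right within $L$. Let $Y$, $Y^-$ and $Y^+$ be the sets of bi-infinite words, pasts and futures whose factors all lie in $L$. By compactness, each past in $Y^-$ extends to an element of $Y$.

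The *Rauzy graph* $G_n(L)$ has vertices $L_n$ and edges $L_{n+1}$, each edge joining its prefix to its suffix. We define $G_n(Z)$ in the same way from the factors of a subshift $Z$. A *cycle* is a closed path without repeated vertices. We identify it with a word $u$ such that the periodic sequence $u^\infty$ follows this path.

**Lemma II.1.** *The following hold, with constants independent of $v$ and locally uniform in $\theta$.*

1. *If $\alpha\omega\in Y$, then $\omega$ is greedy from $x(\alpha)$.*
2. *If $u$ is a cycle of $G_n(L)$, then $|\lambda_u-\lambda|\le C\tau^n$.*
3. *If $PR\in L$ and $|P|=|R|=n$, then $\log(x_P\xi_R)=f(P)+g(R)+O(\tau^n)$, where $f$ and $g$ are functions of one word.*

*Proof.* If $wi\in L$, contraction gives $|\delta(zM_w,i)|\le C\tau^{|w|}$ for all $z\in X$. Letting $|w|\to\infty$ gives 1. Summing along $u$, starting from the Perron vector of $M_u$, gives 2.

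For 3, the word $R$ is greedy from a state within $C\tau^n$ of $x_P$, and leads to a normalized state within $C\tau^n$ of $x_R$. Hence
$$\log(x_PM_R\mathbf 1)+v(x_R)-v(x_P)=n\lambda+O(\tau^n),$$
which has the required form. ∎

### C. Main results

Call a graph *thin* if each strongly connected component that contains an edge is a cycle. A game $\theta\in\mathcal P$ is *regular* if, for every eigenvector $v$, the graph $G_n(L(\theta,v))$ is thin for some $n$. It is then thin for all larger $n$.

**Theorem II.2.** *The irregular sign-regular games form a relatively closed subset of $\Omega$ of Hausdorff dimension at most $N-1$. In particular, the regular games in $\Omega$ form an open dense set of full Lebesgue measure.*

**Theorem II.3.** *Let $\theta\in\mathcal P$ be regular.*

1. *There are a neighborhood $U$ of $\theta$ and a finite set $\mathcal C$ of words with the following property. For every $\theta'\in U$, every eigenvector and every initial state, each greedy play ends with $u^\infty$ for some $u\in\mathcal C$, and $\rho(\theta')=2\lambda_u(\theta')$. The normalized states converge geometrically to a periodic orbit.*
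2. *For some $k$, each player has an optimal strategy in $\theta$ that depends only on the last $k$ moves.*

*Moreover, there is an algorithm which, given $\theta\in\mathcal P$ with rational entries, halts exactly when $\theta$ is regular, and then returns a word $u$ with $e^{\rho}=r(M_u)^{2/|u|}$.*

**Corollary II.4.** *Outside a relatively closed subset of $\Omega$ of Hausdorff dimension at most $N-1$, every game is regular and has a neighborhood on which $\rho=2\lambda_u$ for a single word $u$.*

We first record why regularity is open. If $\theta_j\to\theta$ and $v_j$ is an eigenvector of $\theta_j$, Ascoli's theorem gives a subsequence along which $v_j$ converges locally uniformly to an eigenvector $v$ of $\theta$. Defects are continuous, and $X$ is compact and varies continuously. Thus, for each fixed $n$ and all large $j$ in this subsequence,
$$G_n(L(\theta_j,v_j))\subset G_n(L(\theta,v)).\tag{2}$$
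Subgraphs of thin graphs are thin, so a limit of irregular games is irregular.

## III. Products as analytic functions of the parameters

Call a family of real functions on an open set $W\subset\mathbb R^N$ *normal* if each point of $W$ has a complex neighborhood to which all members extend holomorphically with a common bound. Write $[M]=M/(\mathbf 1M\mathbf 1)$.

**Lemma III.1.** *The entries of $[M_w]$ and the functions $\lambda_w$, as $w$ ranges over nonempty words, form a normal family on $\mathcal P$.*

*Proof.* Let $\Gamma=\{z\in\mathbb C^d\setminus\{0\}:\operatorname{Re}(z_j\bar z_k)\ge0\text{ for all }j,k\}$. For $z\in\Gamma$ we have $|z\mathbf 1|\ge|z|$, in the Euclidean norm. If $M$ is positive, then
$$\operatorname{Re}\big((zM)_j\overline{(zM)_k}\big)=\sum_{p,q}M_{pj}M_{qk}\operatorname{Re}(z_p\bar z_q)\ge c|z|^2 .$$
With a smaller $c$, the lower bound persists for complex matrices near $M$ and for their transposes.

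On a complex ball around a point of $\mathcal P$, the rows of $M_w$ and the column $M_w\mathbf 1$ therefore lie in $\Gamma$. Hence the entries of $[M_w]$ have modulus at most one, and $c^{|w|}\le|\mathbf 1M_w\mathbf 1|\le C^{|w|}$. By the Borel–Carathéodory inequality, the functions $|w|^{-1}\log(\mathbf 1M_w\mathbf 1)$ are uniformly bounded on a smaller ball. Applying Vitali's theorem along the powers of $w$ gives the claim for $\lambda_w$. ∎

**Lemma III.2.** *Let $\mathcal F$ be a normal family on a connected open set $W$.*

1. *For every cube $Q\subset W$ and compact set $K\subset W$, there are $C,c>0$ such that $\sup_K|F|\le C(\sup_Q|F|)^c$ for all $F\in\mathcal F$.*
2. *Every point of $W$ is the center of arbitrarily small closed cubes $Q$ with the following property. Let $\mu$ be a measure on $Q$ such that, for some $\epsilon>0$,*
$$\mu(B)\le\ell^{N-1+\epsilon}\quad\text{for every ball }B\text{ of radius }\ell.\tag{3}$$
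*Then there are $C,c>0$ such that, whenever $F\in\mathcal F$, $D,t\ge1$ and $\sup_Q|F|\ge e^{-D}$,*
$$\mu\{|F|\le e^{-t}\}\le Ct^Ne^{-ct/D}.$$

*Proof.* Part 1 follows by applying the two-constants theorem on complex lines, along a finite chain of balls.

For part 2, take any $Q$ that is sufficiently small compared with the complex neighborhood. We use Cartan's estimate [18, Ch. I, Th. 11]. It states that if $f$ is holomorphic on $|z|\le2eR$, with $f(0)=1$ and $|f|\le K_0$, and $0<\eta\le1$, then
$$\log|f|\ge-\big(2+\log(3e/2\eta)\big)\log K_0$$
on $|z|\le R$, outside discs whose radii sum to at most $4\eta R$. Apply it on each line through a point where $|F|$ is maximal on $Q$, and integrate in polar coordinates. This gives
$$\operatorname{vol}\{\theta\in Q:|F|\le4e^{-t}\}\le C\ell,\qquad \ell:=e^{-ct/D}.$$

A Taylor polynomial $\Pi$ of degree at most $Ct$ satisfies $|F-\Pi|\le e^{-t}$ on $Q$. Divide $Q$ into cubes of side comparable to $\ell$. A cube that meets $\{|F|\le e^{-t}\}$ either lies in $\{|F|\le4e^{-t}\}$, or meets $\{\Pi=\pm3e^{-t}\}$ with $\Pi$ nonconstant.

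There are at most $C\ell^{1-N}$ cubes of the first kind. By Wongkew's tube estimate [19], the zero set of a nonzero polynomial of degree $k$ meets at most $Ck^N\ell^{1-N}$ of the cubes. Each cube has $\mu$-mass at most $C\ell^{N-1+\epsilon}$, so the total mass is at most $Ct^N\ell^\epsilon$. ∎

On $\Omega_s$, the matrices $\tilde M_i=s_i\wedge^2M_i$ are positive. Define $\tilde M_w$, $\tilde x_w$, $\tilde\xi_w$, $\tilde x(\alpha)$ and $\tilde\xi(\omega)$ from them as before. Lemma III.1 applies to these matrices too. After increasing $\tau<1$, Birkhoff's theorem gives
$$[\tilde M_w]=\tilde\xi_w\tilde x_w+O(\tau^{|w|}).\tag{4}$$

The *twist functions* are the functions of $\theta$ of the forms
$$(x_P\wedge x_{P'})[\tilde M_w](\xi_R\wedge\xi_{R'}),\qquad \tilde x_w(\xi_R\wedge\xi_{R'}),\qquad (x_P\wedge x_{P'})\tilde\xi_w,\tag{5}$$
where $P,P'$ have different last letters, $R,R'$ have different first letters, and $w$ is arbitrary. They form a normal family on $\Omega_s$.

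**Convention.** Until the end of Section V, fix a cube $Q\subset\Omega_s$ small enough for Lemma III.2(2) to apply to the twist functions and to the differences $\lambda_u-\lambda_{u'}$. Fix also a measure $\mu$ on $Q$ satisfying (3). "Almost every" game refers to $\mu$.

**Lemma III.3.** *There is $\gamma>0$ such that, for each $C_0$, every twist function $F$ satisfies*
$$\mu\{|F|\le C_0\tau^{n/2}\}\le Ce^{-\gamma n}\quad(n\ge1),$$
*with $C$ independent of $F$ and $n$.*

*Proof.* Choose distinct real numbers $c_i$, and define $\theta^*\in\Omega_s$ by
$$(M_i)_{jk}=\exp\big(c_i(j+k)+s_i\,t\,jk\big),\qquad t>0.$$
As $t\to0$, all normalized rows and columns of $M_i$ tend to the normalization of $(e^{c_ik})_k$. The exterior product of two different such vectors has all its coordinates of one strict sign.

For small $t$, the coordinates of $x_P\wedge x_{P'}$ thus have a common sign and are uniformly bounded away from zero. The same holds for $\xi_R\wedge\xi_{R'}$. The other factors in (5) are nonnegative, with entries summing to one. So $|F(\theta^*)|\ge c$ for all twist functions. Lemma III.2(1) gives a uniform positive lower bound for $\sup_Q|F|$, and Lemma III.2(2) concludes. ∎

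## IV. Structure of the greedy plays

### A. Entropy and transversality

**Proposition IV.1.** *For almost every $\theta\in Q$ and every eigenvector, $|L_n|=e^{o(n)}$.*

*Proof.* For four words of length $n$, put
$$\Delta=(x_P\wedge x_{P'})(\xi_R\wedge\xi_{R'})=(x_P\xi_R)(x_{P'}\xi_{R'})-(x_P\xi_{R'})(x_{P'}\xi_R).$$
Call $(P,P',R,R')$ a *rectangle* if $PR,PR',P'R,P'R'\in L$. By Lemma II.1(3), rectangles satisfy $|\Delta|\le C_0\tau^n$, with $C_0$ depending only on $Q$.

For $0<\kappa<1$, call a quadruple *separated* if the longest common suffix $w'$ of $P,P'$ and the longest common prefix $w''$ of $R,R'$ both have length less than $\kappa n$. Removing $w'$ and $w''$ from the four words gives
$$|\Delta|\ge\sigma^{|w'w''|}|F|,$$
where $F$ is a twist function with middle word $w'w''$, and $\sigma\in(0,1)$ depends only on $Q$. Fix $\kappa$ so that $\sigma^{2\kappa}\ge\tau^{1/2}$. By Lemma III.3, each separated quadruple satisfies
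$$\mu\{|\Delta|\le C_0\tau^n\}\le Ce^{-\gamma n}.$$

For a nonempty set $W\subset I^k$ and $n$ divisible by $k$, consider the quadruples in $(W^{n/k})^4$. Let $\pi_{W,n}(\theta)$ be the proportion that are separated and satisfy $|\Delta(\theta)|\le C_0\tau^n$. Markov's inequality and the Borel–Cantelli lemma show that, for almost every $\theta$ and each of the countably many $W$,
$$\pi_{W,n}(\theta)\le e^{-\gamma n/2}\quad\text{for large }n.\tag{6}$$

Take such a $\theta$ and any eigenvector. By submultiplicativity, $|L_n|=e^{hn+o(n)}$ for some $h\ge0$. Suppose that $h>0$. View $L_{2n}$ as the edges of a bipartite graph between two copies of $L_n$. Applying the Cauchy–Schwarz inequality twice gives at least
$$|L_{2n}|^4/|L_n|^4=e^{4hn+o(n)}$$
rectangles. At most $2|L_n|^3|L_{n-\lceil\kappa n\rceil}|=e^{(4-\kappa)hn+o(n)}$ of them are not separated.

Choose $W=L_k$ with $\log|W|\le k(h+\gamma/10)$. Since $L_n\subset W^{n/k}$, we obtain $\pi_{W,n}(\theta)\ge e^{-2\gamma n/5+o(n)}$. This contradicts (6). ∎

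**Proposition IV.2.** *For almost every $\theta\in Q$, every eigenvector, all $\alpha,\alpha'\in Y^-$ and all $\omega,\omega'\in Y^+$,*
$$\tilde x(\alpha)\big(\xi(\omega)\wedge\xi(\omega')\big)\ne0\quad\text{if }\omega,\omega'\text{ have different first letters},\tag{7}$$
$$\big(x(\alpha)\wedge x(\alpha')\big)\tilde\xi(\omega)\ne0\quad\text{if }\alpha,\alpha'\text{ have different last letters}.\tag{8}$$

*Proof.* Fix $W\subset I^k$ with $\log|W|\le k\gamma/6$. At most $2e^{\gamma n/2}$ twist functions of the last two forms in (5) have their three words in $W^{n/k}$. By Lemma III.3 and Borel–Cantelli, for almost every $\theta$ all of them exceed $\tau^{n/2}$ in modulus when $n$ is large. This holds for all such $W$ simultaneously.

By Proposition IV.1, we may take $W=L_k$ for some $k$. If (7) or (8) failed, truncating the three infinite words to length $n$ would give one of these functions a value $O(\tau^n)$, a contradiction. ∎

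### B. Branching

The next lemma holds for every positive game. It replaces the exchange inequalities of the one-player theory.

**Lemma IV.3.** *Let $x\in X$, let $z$ be a row vector with $z\mathbf 1=0$, and fix the player to move. The derivative*
$$\partial_zv(x)=\lim_{t\downarrow0}\frac{v(x+tz)-v(x)}t$$
*exists. Suppose that $t_j\to0^+$, $z_j\to z$ and $z_j\mathbf 1=0$. If futures $\omega^j$, greedy from $x+t_jz_j$, converge to $\omega$, then*
$$\partial_zv(x)=\frac{z\xi(\omega)}{x\xi(\omega)}.$$

*Proof.* For $|u|=n$ and normalized $y$ near $x$, contraction gives
$$v(yM_u)-v(xM_u)=\log\frac{y\xi_u}{x\xi_u}+O(\tau^n|y-x|),\tag{9}$$
with a constant independent of $u$.

By (1), $v+n\lambda$ is obtained from the functions $y\mapsto v(yM_u)$ by finitely many minima and maxima. Replace each of them, at $y=x+tz$, by the affine function $v(xM_u)+t\,z\xi_u/(x\xi_u)$. The result is piecewise affine in $t$ and differs from $v(x+tz)+n\lambda$ by at most $C\tau^nt+o(t)$. The upper and lower right derivatives at $0$ therefore differ by $O(\tau^n)$. As $n$ is arbitrary, they are equal.

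For the second claim, let $u$ be the prefix of $\omega$ of length $n$. It is greedy from $y_j=x+t_jz_j$ for large $j$, hence also from $x$. So $v(y_j)-v(x)=v(y_jM_u)-v(xM_u)$. Divide by $t_j$ and use (9). Since $v$ is locally Lipschitz, the limit gives $\partial_zv(x)=z\xi_u/(x\xi_u)+O(\tau^n)$. Let $n\to\infty$. ∎

A factor $w$ of a subshift is *right special* if $wi$ is a factor for at least two letters $i$. Call a subshift *tame* if there are finitely many pasts and an integer $\ell$ such that every right special factor, after deletion of at most $\ell$ initial letters, is a suffix of one of these pasts. Subshifts of tame subshifts are tame.

**Proposition IV.4.** *If (7) and (8) hold, then $Y$ is tame.*

*Proof.* We claim that each $\alpha\in Y^-$ has an integer $\ell(\alpha)\ge1$ with the following property. If the longest common suffix of a factor $w$ and $\alpha$ has length $k$, and
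$$\ell(\alpha)\le k\le|w|-\ell(\alpha),$$
then $w$ is not right special. The cylinders given by the last $\ell(\alpha)$ letters of each $\alpha$ cover $Y^-$, so a finite subcover proves the proposition.

Suppose the claim fails at $\alpha$. We then find letters $i\ne i'$ and pasts $\beta_ji,\beta_j'i'\in Y^-$ such that:

- $\beta_j$ and $\beta_j'$ each share exactly $k_j$ final letters with $\alpha$, where $k_j\to\infty$;
- they share at least $k_j+j$ final letters with each other.

Write $\alpha=\alpha_j^0w_j$ and $\beta_j=\beta_j^0w_j$, with $|w_j|=k_j$. Put $x=x(\alpha)$. By (4), the vector $x\wedge x(\beta_j)$ is a positive multiple of
$$\pm\big(b_j\,\tilde x(\alpha)+O(\tau^{k_j})\big),\qquad b_j=\big(x(\alpha_j^0)\wedge x(\beta_j^0)\big)\tilde\xi_{w_j},$$
where the sign depends only on $w_j$. By (8) and compactness, $|b_j|\ge c$ for large $j$. Replacing $\beta_j$ by $\beta'_j$ changes $b_j$ by $O(\tau^j)$, so it does not change its sign.

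In particular, $x(\beta_j)$ and $x(\beta'_j)$ differ from $x$, and both tend to $x$. The map $z\mapsto x\wedge z$ is injective on $\{z\mathbf 1=0\}$. Along a subsequence, the unit vectors in the directions $x(\beta_j)-x$ and $x(\beta'_j)-x$ therefore tend to the *same* vector $z$. Moreover, $x\wedge z$ is a nonzero multiple of $\tilde x(\alpha)$.

Extend $\beta_ji$ and $\beta'_ji'$ to elements of $Y$. Along a further subsequence, the futures following $\beta_j$ and $\beta_j'$ converge to futures $\omega,\omega'\in Y^+$ that begin with $i,i'$. Lemmas II.1(1) and IV.3 give
$$\frac{z\xi(\omega)}{x\xi(\omega)}=\partial_zv(x)=\frac{z\xi(\omega')}{x\xi(\omega')}.$$
Thus $(x\wedge z)(\xi(\omega)\wedge\xi(\omega'))=0$, contradicting (7). ∎

## V. Rigidity and genericity

### A. Tame subshifts

Let $p(n)$ be the number of factors of length $n$ of a subshift.

**Lemma V.1.** *If $Z$ is tame, then $p(n+1)-p(n)$ is bounded. If $Z$ is also minimal, then the greatest common divisor $q_n$ of the cycle lengths of $G_n(Z)$ is bounded.*

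*Proof.* There are boundedly many right special factors of each length. This gives the first claim.

If $Z$ is minimal, then $G_n(Z)$ is strongly connected. Its cyclic classes define a surjection $\phi_n$ from the set $Z^-$ of pasts of $Z$ to $\mathbb Z/q_n\mathbb Z$. It depends on the last $n$ letters and satisfies $\phi_n(\beta i)=\phi_n(\beta)+1$.

Suppose $q_n\to\infty$ along a subsequence. Among pairs of pasts with different values of $\phi_n$, choose $\beta_n,\beta'_n$ with a common suffix of maximal length $k_n$. Then $q_n\le|I|^{k_n+1}$, so $k_n\to\infty$. This suffix is right special, since otherwise appending the next letter would contradict maximality.

By tameness, along a subsequence both pasts share at least $k_n-\ell$ final letters with a fixed past $\alpha$. Along a further subsequence, there is a fixed word $u$ of length $\ell+1$ with $\beta_nu\in Z^-$. By closedness, $\alpha u\in Z^-$. The pasts $\beta_nu$ and $\alpha u$ share more than $k_n$ final letters, so $\phi_n(\beta_n)=\phi_n(\alpha)$. The same argument gives $\phi_n(\beta'_n)=\phi_n(\alpha)$, a contradiction. ∎

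### B. Schrödinger operators

Given $V:I\to\mathbb Z$ and $y\in I^{\mathbb Z}$, define an operator on $\ell^2(\mathbb Z)$ by
$$(H_y\psi)(t)=\psi(t+1)+\psi(t-1)+V(y_t)\psi(t).$$
Its spectrum lies in $[-R,R]$, where $R=2+\max|V|$. For an ergodic shift-invariant measure, the *density of states* is the probability measure $\nu$ whose $j$th moment is the average of the entry $H_y^j(0,0)$. We write $\nu_u$ and $H_{u^\infty}$ in the periodic case. We use three published facts.

- **Thouless formula** [20, Ch. 5]. The Lyapunov exponent of the transfer matrices is $\Lambda(E)=\int\log|E-t|\,d\nu(t)$. It is nonnegative, so $\nu$ has no atoms.
- **Floquet theory** [20, Ch. 7]. The measure $\nu_u$ is supported on the spectrum of $H_{u^\infty}$. For real $E$ outside this spectrum, $|u|\,\nu_u((-\infty,E])$ is an integer.
- **Kotani's theorem** [16]. If an ergodic potential takes finitely many values and is not almost surely periodic, then $\Lambda(E)>0$ for Lebesgue almost every $E$.

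In the coordinates $(\psi(t),\psi(t)-\psi(t-1))$, the transfer matrix of letter $i$ is
$$T_i=\begin{pmatrix}E-V(i)-1&E-V(i)-2\\1&1\end{pmatrix}.$$
It is positive for $E>R$. Let $J$ be the $d\times2$ matrix with first row $(1,0)$ and all other rows $(0,1)$, and put $J'=(J^TJ)^{-1}J^T$. Then $J'J$ is the identity, and $\theta(E,V)=(JT_iJ')_{i\in I}$ belongs to $\mathcal P$. Consequently,
$$\lambda_u(\theta(E,V))=\int\log(E-t)\,d\nu_u(t)\qquad(E>R).\tag{10}$$

### C. The rigidity theorem

**Theorem V.2.** *Let $Z\subset I^{\mathbb Z}$ be an infinite tame subshift whose Rauzy graphs are all strongly connected. There is $a\ge1$ such that, for infinitely many $n$, the graph $G_n(Z)$ has two cycles $u,u'$ with*
$$\sup_Q|\lambda_u-\lambda_{u'}|\ge n^{-a}.$$

*Proof.* Call a quantity *negligible* if it is $O(n^{-a})$ for every $a$, uniformly over pairs of cycles of $G_n(Z)$. Suppose, for a contradiction, that $\sup_Q|\lambda_u-\lambda_{u'}|$ is negligible. By Lemma V.1, these cycles have length at most $Cn$.

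*Step 1: the moments agree.* Fix $V:I\to\mathbb Z$. By Lemmas III.1 and III.2(1), $\lambda_u-\lambda_{u'}$ is negligible on compact subsets of $\mathcal P$. Apply this to (10) with $R+1\le E\le R+2$. The two-constants theorem and Cauchy's estimate show that
$$g_{u,u'}(E)=\int\frac{d(\nu_u-\nu_{u'})(t)}{E-t}$$
is negligible on a complex disc. A second application of the two-constants theorem gives the following.

> $(\ast)$ The function $g_{u,u'}$ is negligible on compact subsets of $\mathbb C\setminus[-R,R]$. If we restrict to cycles whose spectra avoid a fixed open interval, that interval may be added to the domain.

By contour integration, the $j$th moments of $\nu_u$ and $\nu_{u'}$ differ negligibly, for each fixed $j$. They are rational numbers with denominators $|u|,|u'|\le Cn$. Hence, for large $n$, all cycles of $G_n(Z)$ have the same $j$th moment.

*Step 2: $Z$ has no periodic point.* Suppose it has one, of least period $k$. Take $V$ injective, and put
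$$c_u(j)=\frac1{|u|}\sum_{t\bmod|u|}V(u_t)V(u_{t+j}).$$
For the potential $\zeta V$, the moment of order $2l+2$ is a polynomial in $\zeta$. Expanding it in closed walks shows that its coefficient of $\zeta^2$ is $\sum_{j\le l}a_{lj}c_u(j)$, with universal coefficients and $a_{ll}>0$.

Apply Step 1 to $\zeta=0,1,\dots,2k+2$. For large $n$, it follows by induction on $l$ that $c_u(0),\dots,c_u(k)$ are independent of the cycle $u$. The periodic point gives a cycle with $c_u(0)=c_u(k)$. Thus every cycle satisfies
$$\sum_{t\bmod|u|}\big(V(u_t)-V(u_{t+k})\big)^2=0.$$
Every edge of $G_n(Z)$ lies on a cycle, so all elements of $Z$ have period $k$. This is impossible because $Z$ is infinite.

*Step 3: a common density of states.* Fix an injective $V$ and a minimal subshift $K\subset Z$. It is tame and has no periodic point.

For a factor $w$ of $K$, let $H_w$ be the finite tridiagonal matrix with potential $V(w_t)$, and put $D_w(E)=\det(E-H_w)$. For $n\ge j$, the $j$th moment of a cycle is the average of a fixed function on its edges. Every path in $G_n(K)$ decomposes into cycles and a remainder whose length is bounded for fixed $n$. By Step 1, $|w|^{-1}\operatorname{tr}H_w^j$ therefore converges uniformly as $|w|\to\infty$.

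The eigenvalue distributions of the $H_w$ thus converge weakly to a single measure $\nu$. It is the density of states of every ergodic measure on $K$. It is also the limit of $\nu_u$ for cycles $u$ of $G_n(K)$, as $n\to\infty$. By Kotani's theorem, its logarithmic potential $\Lambda$ is positive almost everywhere.

Truncating the logarithm from below shows that, for every real $E$ and $\varepsilon>0$,
$$|D_w(E)|\le C_{E,\varepsilon}\,e^{(\Lambda(E)+\varepsilon)|w|}\quad\text{for all factors }w\text{ of }K.\tag{11}$$
The map $t\mapsto\log|\cdot-t|$ is continuous into $L^1_{\rm loc}(\mathbb R)$. Hence, uniformly as $|w|\to\infty$,
$$|w|^{-1}\log|D_w|\longrightarrow\Lambda\quad\text{in }L^1_{\rm loc}(\mathbb R).\tag{12}$$

*Step 4: almost every energy lies in a gap.* Let $n$ be divisible by $3$. The graph $G_n(K)$ is strongly connected and is not a cycle. By Lemma V.1, it has $O(n)$ vertices and consists of boundedly many unbranched arcs joining branching vertices. Mark the branching vertices and every $(n/3)$th vertex on each arc. There are boundedly many marked words, and any path with $n/3$ vertices contains one.

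By (12), along a subsequence of $n$ and for almost every $E$,
$$\max_{w\text{ marked}}\big|n^{-1}\log|D_w(E)|-\Lambda(E)\big|\to0.$$
Fix such an $E\in(-R,R)$ with $\Lambda=\Lambda(E)>0$.

Let $y$ be any bi-infinite path of $G_n(K)$. Each site $t$ lies in the middle third of an interval $[t_-,t_+]$ on which $y$ spells a marked word $w$. By Cramer's rule, the entries of $(E-H_w)^{-1}$ at $(t,t_-)$ and $(t,t_+)$ have the form $\pm D_{w'}(E)/D_w(E)$, where $w'$ is a factor of $w$ of length at most $2n/3$. By (11), their moduli are at most $e^{-\Lambda n/4}$ for large $n$ in the subsequence.

For $\psi\in\ell^2(\mathbb Z)$, put $f=(E-H_y)\psi$. Solving this equation on $[t_-,t_+]$ gives
$$|\psi(t)|\le\sum_{|t'-t|\le n}\big(C_n|f(t')|+e^{-\Lambda n/4}|\psi(t')|\big),$$
with $C_n$ independent of $y$ and $t$. Fix $n=n_0$ such that $(2n+1)e^{-\Lambda n/4}\le1/2$. Then $\|\psi\|\le C\|f\|$, uniformly in $y$. Thus a fixed interval around $E$ avoids the spectrum of $H_{u^\infty}$ for all cycles $u$ of $G_n(K)$ with $n\ge n_0$.

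*Step 5: too few gap labels.* Integrate $g_{u,u'}$ along a closed contour that crosses the real axis only at $E$ and $-R-1$. By $(\ast)$, the numbers $\nu_u((-\infty,E])$ differ negligibly as $u$ ranges over the cycles of $G_n(K)$.

By Floquet theory, each belongs to $|u|^{-1}\mathbb Z$, with $|u|\le Cn$. They are therefore equal for large $n$, and their common value belongs to $q_n^{-1}\mathbb Z$. By Lemma V.1, the $q_n$ have a common multiple $q$. Since $\nu$ has no atoms, passing to the limit gives
$$\nu((-\infty,E])\in q^{-1}\mathbb Z\quad\text{for almost every }E\in(-R,R).$$
But this distribution function is continuous and increases from $0$ to $1$. This is a contradiction. ∎

### D. Proof of Theorem II.2

For an integer $b\ge1$, let $\mathcal W_{b,n}$ be the set of words of length at most $bn$ that have at most $b\ell$ factors of length $\ell=\lfloor n^{1/3}\rfloor$. Such a word is described by its length, the list of these factors, the indices of its consecutive blocks of length $\ell$, and a remainder. Therefore
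$$|\mathcal W_{b,n}|\le\exp\big(C_b\,n^{2/3}\log n\big).$$

Fix an integer $a\ge1$. If $\sup_Q|\lambda_u-\lambda_{u'}|\ge n^{-a}$, Lemma III.2(2) gives, for large $n$,
$$\mu\{|\lambda_u-\lambda_{u'}|\le\tau^{n/2}\}\le Cn^N\exp\big(-cn/(a\log n)\big).$$
These bounds are summable over all such pairs in $\mathcal W_{b,n}$ and over $n$. Thus, for almost every $\theta$, all integers $a,b\ge1$, all sufficiently large $n$, and all $u,u'\in\mathcal W_{b,n}$,
$$\sup_Q|\lambda_u-\lambda_{u'}|\ge n^{-a}\quad\Longrightarrow\quad|\lambda_u(\theta)-\lambda_{u'}(\theta)|>\tau^{n/2}.\tag{13}$$

Suppose that $\theta$ satisfies (13) and Proposition IV.2, but is irregular. For some eigenvector, each $G_n(L)$ then has a strongly connected component whose bi-infinite paths form an infinite subshift. Each such subshift at level $n+1$ is contained in one at level $n$. König's lemma gives a decreasing sequence $Z_n$ of them. Put $Z=\bigcap_nZ_n\subset Y$.

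For each $k$, we have $G_k(Z)=G_k(Z_n)$ when $n$ is large, so $G_k(Z)$ is strongly connected. If $Z$ were finite, this graph would be a cycle for large $k$, making $Z_n$ finite for large $n$. So $Z$ is infinite. It is tame by Proposition IV.4.

By Lemma V.1, there is $b$ such that all cycles of $G_n(Z)$ belong to $\mathcal W_{b,n}$. By Lemma II.1(2), any two of them satisfy $|\lambda_u(\theta)-\lambda_{u'}(\theta)|\le C\tau^n$. Theorem V.2 now contradicts (13).

The irregular games in $Q$ therefore have zero mass for every measure satisfying (3). They form a compact set by (2). Frostman's lemma [21, Th. 8.8] states that a compact set of dimension greater than $N-1$ carries a nonzero measure of this kind. Hence their dimension is at most $N-1$. Countably many cubes $Q$ cover $\Omega$. ∎

## VI. Application: solving regular games exactly

### A. Proof of Theorem II.3

*Periodicity.* After its first move, a greedy play follows a path in $G_n(L)$. If this graph is thin, the path eventually stays on a cycle $u$. Then $u^\infty\in Y$, so Lemma II.1(2) gives $\lambda_u=\lambda$. Geometric convergence follows from Birkhoff contraction. By (2) and compactness of the set of eigenvectors, finitely many thin graphs suffice for all eigenvectors of all nearby games. Their cycles form $\mathcal C$.

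*Bounded recall.* Fix an eigenvector and a thin graph $G_n(L)$. Increasing $n$, we may assume that $u^\infty\in Y$ for each of its cycles. By compactness of $X$, there is $\eta>0$ with the following property: an alternating word of length $n+1$, played from $X$ with all defects of modulus at most $\eta$, belongs to $L$.

Let Min choose a move that is greedy at $x_w$, where $w$ consists of the last $k$ moves. She plays arbitrarily at the start. After time $k$, her defects are at most $C\tau^k$, which is less than $\eta$ for large $k$.

Call a move of Max a *mistake* if its defect is below $-\eta$. After time $k$, a stretch without mistakes follows a path in the thin graph. It therefore consists of boundedly many pieces, each a single letter or a factor of some $u^\infty\in Y$. At the $j$th move of a periodic piece, the state is within $C\tau^j$ of the periodic orbit, so the defect is at most $C\tau^j$. The sum of Min's defects over the stretch is thus at most
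$$C\sum_{j\ge0}\min(\tau^j,\tau^k)\le C'(k+1)\tau^k.$$
Choose $k$ so that this is less than $\eta$. Each mistake then compensates for the preceding stretch, and all partial sums of defects are bounded above.

Hence $\log\|M_w\|\le\lambda|w|+C$ for every prefix $w$ of every play consistent with this strategy. The symmetric construction for Max guarantees $\log\|M_w\|\ge\lambda|w|-C$. Both strategies are optimal.

*The algorithm.* Let $\mathcal V$ be the compact space of functions on $X$ that vanish at a fixed rational point and are $1$-Lipschitz for $\operatorname{Funk}(x,y)=\log\max_jx_j/y_j$. Extend them log-homogeneously. Up to additive constants, eigenvectors correspond to the $v\in\mathcal V$ for which the oscillation of $Sv-v$ on $X$ vanishes.

For any $v\in\mathcal V$, the *loss* of a move is the amount by which it misses the minimum or maximum defining $Sv$. The loss of an alternating word is the minimum, over starting points in $X$, of the sum of its losses. For an eigenvector, $L$ is the set of words of zero loss.

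The oscillation and the losses are Lipschitz in $v$, with explicit constants. Finite nets of $\mathcal V$ are given by the grid interpolants of [3, §IV], on which these quantities can be computed to any precision. At stage $k$, cover $\mathcal V$ by finitely many balls of radius $2^{-k}$ and evaluate at their centers to precision $2^{-k}$. Accept a ball if one of the following holds:

- the estimates prove that the oscillation is positive throughout the ball;
- for some $n\le k$, the alternating words of length $n+1$ that are not proved to have positive loss throughout the ball form a thin graph.

Stop when all balls are accepted. This proves that $\theta$ is regular.

Conversely, suppose that $\theta$ is regular and that every stage has a rejected ball. Their centers accumulate at some $v\in\mathcal V$. Either $v$ is not an eigenvector, or it has a thin graph. In both cases, all sufficiently small balls near $v$ are accepted, a contradiction.

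On termination, the cycles of the accepted graphs form a finite list containing a word $u$ with $\rho=2\lambda_u$. The numbers $r(M_u)^{2/|u|}$ are algebraic and can be compared exactly. Approximating $\rho$ finely enough, by [3, §IV], identifies a correct word. ∎

### B. Proof of Corollary II.4

Remove the irregular games and the zero sets of all differences $\lambda_u-\lambda_{u'}$ that are not identically zero on $\mathcal P$. These are countably many sets of dimension at most $N-1$.

Near any remaining game $\theta$, the continuous function $\rho/2$ takes its values among the $\lambda_u$ with $u\in\mathcal C$. Those equal to $\rho/2$ at $\theta$ are identical functions, and continuity excludes the others nearby. So $\rho=2\lambda_u$ near $\theta$ for a single $u$. The regular games with this property form an open set. ∎

### C. Two limitations

**Remark VI.1.** The bound $N-1$ cannot be improved in general. Jenkinson and Pollicott [6] exhibit an open set of pairs $(A_0,A_1)$ of positive $2\times2$ matrices such that, for suitable $t>0$, no finite product attains the joint spectral radius of $(A_0,tA_1)$. Give Min a single positive matrix $M$ close to the identity, and give Max the matrices $M^{-1}A_0$ and $tM^{-1}A_1$. The irregular games then project onto a set with nonempty interior in dimension $N-1$.

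**Example VI.2.** The finite action sets cannot be replaced by polytopes. Let Min choose $A_t=(1-t)A_0+tA_1$ with $t\in[0,1]$, and let Max choose $B_0$ or $B_1$, where
$$A_0=\begin{pmatrix}2&1\\2&1\end{pmatrix},\quad A_1=\begin{pmatrix}1&2\\1&2\end{pmatrix},\quad B_0=\begin{pmatrix}2&2\\1&1\end{pmatrix},\quad B_1=\begin{pmatrix}1&1\\2&2\end{pmatrix}.$$
All entries of $A_tB_0$ equal $5-t$, and all entries of $A_tB_1$ equal $4+t$. For all nearby matrices, $v(xA_tB_0)$ is strictly decreasing in $t$, $v(xA_tB_1)$ is strictly increasing, and the two cross. Min's only greedy move makes both replies greedy. Thus, on an open set of parameters, every sequence of moves of Max occurs in a greedy play.

## VII. Conclusion

Outside a closed set of codimension at least one, a sign-regular matrix multiplication game with finitely many actions has an exact finite solution. Its greedy plays end on finitely many cycles, its value is given by a finite product, and bounded recall suffices for both players.

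Whether Theorem II.2 holds on all of $\mathcal P$ for $d\ge3$ is left open. The proofs of Theorems II.3 and V.2 use only positivity. Sign-regularity is needed for the twist estimates and in Proposition IV.4, where it makes nearby states line up along a single direction. A new argument is required when the subdominant dynamics rotates. It would also be useful to bound the length of the optimal cycles for random matrices, since the algorithm above comes with no bound on its running time.

## References

[1] E. Asarin, J. Cervelle, A. Degorre, C. Dima, F. Horn and V. Kozyakin. Entropy games and matrix multiplication games. *STACS*, 2016.

[2] M. Akian, S. Gaubert and L. Marchesini. The competitive spectral radius of families of nonexpansive mappings. arXiv:2410.21097.

[3] M. Akian, S. Gaubert, L. Marchesini and I. Morris. Continuity and approximability of competitive spectral radii. arXiv:2505.22468.

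[4] J. C. Lagarias and Y. Wang. The finiteness conjecture for the generalized spectral radius of a set of matrices. *Linear Algebra Appl.* 214, 1995.

[5] T. Bousch and J. Mairesse. Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture. *J. Amer. Math. Soc.* 15, 2002.

[6] O. Jenkinson and M. Pollicott. Joint spectral radius, Sturmian measures and the finiteness conjecture. *Ergodic Theory Dynam. Systems* 38, 2018.

[7] M. Maesumi. Optimal norms and the computation of joint spectral radius of matrices. *Linear Algebra Appl.* 428, 2008.

[8] J. Bochi and I. D. Morris. Continuity properties of the lower spectral radius. *Proc. London Math. Soc.* 110, 2015.

[9] P. Laskawiec. Partial classification of spectrum maximizing products for pairs of $2\times2$ matrices. arXiv:2406.16680.

[10] J. Bochi and M. Rams. The entropy of Lyapunov-optimizing measures of some matrix cocycles. *J. Mod. Dyn.* 10, 2016.

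[11] G. Contreras. Ground states are generically a periodic orbit. *Invent. Math.* 205, 2016.

[12] R. Gao, W. Shen and R. Zhang. Typicality of periodic optimization over an expanding circle map. arXiv:2501.10949.

[13] A. Nogueira, B. Pires and R. A. Rosales. Asymptotically periodic piecewise contractions of the interval. *Nonlinearity* 27, 2014.

[14] H. H. Rugh. Cones and gauges in complex spaces: spectral gaps and complex Perron–Frobenius theory. *Ann. of Math.* 171, 2010.

[15] V. Berthé, F. Dolce, F. Durand, J. Leroy and D. Perrin. Rigidity and substitutive dendric words. *Internat. J. Found. Comput. Sci.* 29, 2018.

[16] S. Kotani. Jacobi matrices with random potentials taking finitely many values. *Rev. Math. Phys.* 1, 1989.

[17] D. Damanik and D. Lenz. A condition of Boshernitzan and uniform convergence in the multiplicative ergodic theorem. *Duke Math. J.* 133, 2006.

[18] B. Ya. Levin. *Distribution of Zeros of Entire Functions*. AMS, 1980.

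[19] R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.* 159, 1993.

[20] G. Teschl. *Jacobi Operators and Completely Integrable Nonlinear Lattices*. AMS, 2000.

[21] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.
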